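# Optimal Time–Space Tradeoffs for Prediction in Non-Parametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted model stores $m$ parameters and reads $t$ of them to make one prediction. We ask how accurate such a model can be, in the supremum norm, over the Hölder class of smoothness $\nu$ in dimension $d$. For $1<\nu\le 2$ and $t\le d$, we show that the best error over all feature maps is, up to constant factors,

$$m^{-\frac{\nu}{d}(1-\gamma_t)},\qquad \gamma_t=\prod_{j=0}^{t-1}\frac{(\nu-1)(d-j)}{(\nu-1)(d-j)+d}.$$

For every $\nu>1$, the classical exponent $\nu/d$ is attainable exactly when $t$ is at least the number $D$ of Taylor coefficients. Losing only a fraction $\gamma$ of that exponent takes $\Theta(\min\{D,\log(1/\gamma)\})$ reads, with constants independent of the dimension. For $\nu\le2$, the limiting law as $d\to\infty$ also holds for arbitrary data structures with adaptive memory access. These results determine how much memory a minimax-optimal regression estimator needs when its prediction time is limited.

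## 1 Introduction and Motivation

A regression model is often fitted once and evaluated many times, as happens with value functions in reinforcement learning. Two costs then matter: the size of the stored model, and the part of it that each prediction has to read.

Maran and Restelli (2024) made these costs the subject of a theory of lightweight non-parametric regression. Their estimator, DUPA, attains the minimax uniform rate from $n$ samples with about $N=(n/\log n)^{d/(2\nu+d)}$ Fourier coefficients, and they show that no optimal estimator can store substantially less. Each prediction reads all $N$ coefficients. Their lower bound concerns space alone, so it leaves open how fast a compact, statistically optimal predictor can be.

Two points of the tradeoff are classical. A lookup table reads one number but stores $N^\nu$. A piecewise polynomial stores $O(N)$ numbers but reads a whole Taylor expansion, which has $d+1$ coefficients for $\nu=2$ and about $d^2/2$ for $\nu=3$. This paper determines what lies between them. The loss in the exponent decays geometrically with the number of reads, at a speed that does not deteriorate with the dimension.

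### 1.1 Contributions and paper structure

1. **An exact tradeoff.** For $1<\nu\le2$ and all $d$ and $t$, we find the optimal error up to constant factors (Theorems 2 and 4). The lower bound allows discontinuous and non-local features, as well as nonlinear decoders. We also find the exact rate of tile coding.

2. **Every order of smoothness.** For all $\nu>1$, we find the exact number of reads needed for optimal storage. We also find, up to a factor depending only on $\nu$, the number needed to come within any given distance of the optimal exponent (Theorems 3 and 5).

3. **Arbitrary algorithms.** For $1<\nu\le2$ and high dimension, data-dependent routing and bit-level encodings do not improve the exponent to leading order. We prove this in the adaptive cell-probe model (Theorem 7).

**Paper structure.** Section 2 defines the models and reduces regression to approximation. Sections 3 and 4 construct the predictors, and Section 5 states the lower bounds. Section 6 discusses earlier work. Complete proofs are in the appendices.

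## 2 Preliminaries

Let $\mathcal X=[0,1)^d$ and $\nu>1$. For $\nu\le1$, a lookup table is already optimal. Put

$$\nu_*=\lceil\nu\rceil-1,\qquad \beta=\nu-\nu_*\in(0,1],\qquad D=\binom{\nu_*+d}{d}.$$

**Assumption 1** *(Smooth function).* The function $f$ belongs to the unit ball $\mathcal F$ of $\mathcal C^\nu(\mathcal X)$. That is, its derivatives of order at most $\nu_*$ are bounded by one, and those of order $\nu_*$ are $\beta$-Hölder with constant one for $\|\cdot\|_\infty$.

**Assumption 2** *(Passive design).* The learner fixes $x_1,\dots,x_n$ and observes each $f(x_i)$ with independent, centered, $\sigma$-sub-Gaussian noise.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,\nu,t,\sigma$. They never depend on $m$, $n$ or the accuracy. Our hard instances vanish near the boundary, so all results also hold for periodic functions.

**Sparse feature maps.** An *$(m,t)$-feature map* is a Borel map $\phi:\mathcal X\to\mathbb R^m$ such that the support $S(x)$ of $\phi(x)$ has at most $t$ elements for every $x$. We call $S(x)$ the *addresses* of $x$. Define

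$$E(m,t)=\inf_\phi\ \sup_{f\in\mathcal F}\ \inf_{\theta\in\mathbb R^m}\|f-\phi^\top\theta\|_\infty .$$

Let $E_{\rm tile}(m,t)$ be the same quantity with $\phi(x)\in\{0,1\}^m$. This is tile coding (Albus, 1975), with tiles of arbitrary shape.

**Nonlinear predictors.** A *nonlinear $(m,t)$-predictor* has a Borel address map $S$ as above and outputs $\Psi_x(\theta(f)|_{S(x)})$. The decoders $\Psi_x$ are arbitrary. The encoder $f\mapsto\theta(f)\in\mathbb R^m$ is continuous for the supremum norm, as in DeVore, Howard and Micchelli (1989).

**Cell-probe predictors.** In the model of Yao (1981), $f$ is encoded in an arbitrary way into $m$ words of $\ell$ bits. Given $x$, a deterministic algorithm reads $t$ words and outputs a number. Each address may depend on $x$, in a Borel way, and on the words already read. Computation is free.

### 2.1 Regression and sparse features

Let $R_n$ be the minimax expected uniform error under Assumptions 1 and 2. It is classical that $R_n\asymp(\log n/n)^{\nu/(2\nu+d)}$ (Stone, 1982; Tsybakov, 2009). Let $R_n(m,t)$ be the same risk for estimators of the form $\phi^\top\widehat\theta$, where $\phi$ is an $(m,t)$-feature map fixed in advance.

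**Proposition 1.** $\ \max\{R_n,E(m,t)\}\le R_n(m,t)\le 2R_n+E(m,t)$.

*Proof.* The first inequality follows from the definitions. For the second, replace any estimate by a nearest element of a finite $\eta$-net of $\mathcal F$. This at most doubles its error and adds $\eta$. Store nearly optimal parameters for that element, and let $\eta\to0$. ∎

It therefore suffices to study $E(m,t)$.

## 3 Approximation via Shared Tables

Suppose $\nu\le2$, and write $x\approx x_0+a\omega$, where $x_0$ is a nearby grid point and $\omega$ belongs to a finite set of directions. Then

$$f(x)\approx f(x_0)+a\,\nabla f(z)^\top\omega .$$

Since $a$ is small, the gradient is needed only roughly, and $z$ can lie on a much coarser grid than $x_0$. The space saved on $z$ pays for tabulating many directions. One read then replaces $d$ partial derivatives. The remainder $x-x_0-a\omega$ is smaller still, so the next correction can use an even coarser grid.

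### 3.1 The pivoting trick

The scalar $a$ is computed from $x$ and costs no memory. We use it to cancel one coordinate exactly, so that the direction at step $j$ has only $d-j$ free coordinates.

The following scales serve both the upper and the lower bounds. Given positive numbers $\mu_0,\dots,\mu_{t-1}$, define for $0\le i\le t$

$$\gamma_i=\prod_{j<i}\frac{\beta\mu_j}{\beta\mu_j+d},\qquad r_i=m^{\gamma_t/\gamma_i},\qquad \tau_i=(r_0/r_i)^{\beta/d},\qquad h_*=m^{-(1-\gamma_t)/d}. \tag{1}$$

Since $r_{i+1}=r_i^{1+d/(\beta\mu_i)}$, we have

$$1\le r_0\le\dots\le r_t=m,\qquad (\tau_i/\tau_{i+1})^{\mu_i}=r_i,\qquad h_*^d\,\tau_i^{-d/\beta}=r_i/m. \tag{2}$$

Unless stated otherwise, $\mu_j=d-j$ and $t\le d$. For $\nu\le2$, this gives the $\gamma_t$ of the abstract, which we extend by $\gamma_t=0$ for $t>d$.

> **Algorithm 1: PIVOT**
>
> Set $\rho_i=h_*\tau_i$ and $H_i=(r_i/m)^{1/d}$. Table $0$ stores $f(x_0)$, and table $i\ge1$ stores $\nabla f(z_i)^\top\omega_i$, for all arguments that can occur below. On input $x$:
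>
> 1. Round $x$ down to $x_0\in\rho_1\mathbb Z^d$, and set $v_1=x-x_0$.
> 2. For $i=1,\dots,t-1$:
>    - Round $x$ down to $z_i\in H_i\mathbb Z^d$.
>    - Let $a_i$ be a largest coordinate of $v_i$, the *pivot*.
>    - Form $\omega_i$ from $v_i/a_i$ by keeping the pivot coordinate equal to $1$ and rounding the others down to multiples of $\rho_{i+1}/\rho_i$. If $a_i=0$, take $\omega_i=0$.
>    - Set $v_{i+1}=v_i-a_i\omega_i$.
> 3. Return $f(x_0)+\sum_{i=1}^{t-1}a_i\,\nabla f(z_i)^\top\omega_i$.

## 4 The PIVOT Algorithm: Design and Bounds

**Theorem 2.** *Let $1<\nu\le2$. For all $d,t\ge1$,*

$$E(m,t)\lesssim m^{-\frac\nu d(1-\gamma_t)},\qquad E_{\rm tile}(m,t)\lesssim m^{-\frac\nu d\left(1-(1-1/\nu)^t\right)}.$$

*Both predictors use $O(dt)$ arithmetic and rounding operations.*

*Proof sketch.* Table $i$ has about $m/r_i$ locations and $r_i$ directions. It contributes an error of order $\rho_iH_i^\beta=h_*^\nu$. See Appendix A.

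### 4.1 Generalization to higher smoothness

For $\nu>2$, the local corrections are polynomials of higher degree. We write the query in a large base and regard its digits as the coefficients of a curve. That curve passes through points of a small integer grid, where the correction can be tabulated. Interpolating along the curve takes a number of reads that does not depend on $d$.

**Theorem 3.** *Let $\nu>1$ and $a_\nu=\lceil2\nu\rceil\nu_*+1$. For all $d,t\ge1$,*

$$E(m,t)\lesssim m^{-\frac\nu d\left(1-2^{-\lfloor t/a_\nu\rfloor}\right)},$$

*with $O_\nu(dt)$ operations per prediction.*

| Predictor | Parameters stored | Parameters read |
|---|---|---|
| DUPA | $N$ | $N$ |
| Piecewise polynomial | $N$ | $D$ |
| Lookup table | $N^\nu$ | $1$ |
| PIVOT, $\nu\le2$ | $N^{1/(1-\gamma_t)}$ | $t$ |
| Theorem 3 | $N^{1/(1-2^{-k})}$ | $a_\nu k$ |

*Table 1: Orders of the costs at the minimax rate, with $N=(n/\log n)^{d/(2\nu+d)}$.*

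## 5 Lower bound

Our main result is that Theorem 2 cannot be improved.

**Theorem 4.** *Let $1<\nu\le2$. For all $d,t\ge1$,*

$$E(m,t)\asymp m^{-\frac\nu d(1-\gamma_t)},\qquad E_{\rm tile}(m,t)\asymp m^{-\frac\nu d\left(1-(1-1/\nu)^t\right)}.$$

*The first lower bound also holds for every nonlinear $(m,t)$-predictor.*

For example, when $\nu=d=2$, the optimal errors with one, two and three reads are $m^{-1/2}$, $m^{-5/6}$ and $m^{-1}$.

*Proof sketch.* In each small cube, we find a set of queries that share some addresses $I$, while their other addresses are well dispersed. A small random set $W$ of addresses then contains the remaining addresses of several such queries. If $m$ is too small, a volume argument yields $|I|+1$ of them in robustly general position. The values of $f$ there can be prescribed independently, so the cube supplies one more degree of freedom than it uses addresses outside $W$. The same $W$ serves all cubes, and we reach a contradiction once more than $|W|$ of them succeed. See Appendix B.

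**Theorem 5.** *Let $\nu>1$ and $b_\nu=1+4\nu_*/\beta$.*

1. *If $t\le2^{-\nu_*-1}D$, then $E(m,t)\gtrsim m^{-\frac\nu d(1-b_\nu^{-t})}$.*
2. *If $t<D$, then $E(m,t)\gtrsim m^{-\nu/d+c}$ for some $c>0$.*
3. *If $t\ge D$, then $E(m,t)\asymp m^{-\nu/d}$.*

*The lower bounds also hold for nonlinear $(m,t)$-predictors.*

Part 3 is classical. Part 2 shows that, at optimal storage, no feature map saves even one read over piecewise polynomials. Combining Proposition 1 with Theorems 3–5 gives the following.

**Corollary 6.** *(a) For $1<\nu\le2$,*

$$R_n(m,t)\asymp\Big(\frac{\log n}{n}\Big)^{\frac{\nu}{2\nu+d}}+m^{-\frac\nu d(1-\gamma_t)}.$$

*Thus the minimax rate is attainable with $t$ reads if and only if $m\gtrsim N^{1/(1-\gamma_t)}$.*

*(b) For $\nu>1$ and $0<\gamma\le1/2$, the least $t$ such that $R_n(m,t)\lesssim R_n$ with $m=O(N^{1/(1-\gamma)})$ is of order $\min\{D,\log(1/\gamma)\}$. The constants in this last comparison depend only on $\nu$.*

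Finally, we remove the restrictions on encoding and addressing.

**Theorem 7.** *Fix $1<\nu\le2$, $t\ge1$ and $\kappa>1$. Let $m(\varepsilon)$ be the least number of words of $\lfloor\kappa\log_2(1/\varepsilon)\rfloor$ bits with which a cell-probe predictor attains uniform error $\varepsilon$ on $\mathcal F$ in $t$ reads. As $\varepsilon\to0$, both the lower and the upper limit of $\frac{\log m(\varepsilon)}{d\log(1/\varepsilon)}$ are*

$$\frac{1}{\nu\left(1-(1-1/\nu)^t\right)}+O(d^{-1/2}),$$

*where the implied constant depends only on $\nu,t,\kappa$.*

In high dimension, a plain sum of $t$ table entries is therefore optimal to leading order among all such algorithms.

## 6 Related works

**Storage alone.** The number of bits needed to describe a smooth function goes back to Kolmogorov and Tikhomirov (1959), and the complexity of tabulation to Vitushkin (1961). DeVore, Howard and Micchelli (1989) treat continuous parametrizations. Recent results on neural approximation concern total size, weight magnitude and bit complexity (Li et al., 2026; Cheng et al., 2026). Our question is how the required size changes when each prediction may read only $t$ entries.

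**Local and sparse features.** Strang and Fix (1973) relate approximation order to polynomial reproduction for translates of fixed functions. Theorem 5 gives a related necessity statement with no structural assumption on the features. Baykal et al. (2022) study sparsely activated models for Lipschitz functions.

**Table methods.** Sharing slopes across a coarse grid is the idea behind the bipartite and multipartite tables of computer arithmetic (Das Sarma and Matula, 1995; Muller, 1999; de Dinechin and Tisserand, 2005). Our tile-coding upper bound is that method with optimized scales, and PIVOT adds the elimination step. The curves in Theorem 3 follow Toom's multiplication method and work on polynomial evaluation (Kedlaya and Umans, 2011; Bhargava et al., 2022). We know of no earlier matching lower bound over all feature maps for $1<t<D$.

**Data structure lower bounds.** Sparse feature maps are approximate versions of linear data structures (Dvir, Golovnev and Weinstein, 2019). Sampling the memory is a technique of Siegel (2004), Panigrahy, Talwar and Wieder (2010), and Larsen (2012). Fixing popular addresses until the rest are spread comes from work on sunflowers (Alweiss et al., 2021), and Lemma 10 uses a standard second-moment argument (see Mossel et al., 2022). The monomial count in Lemma 14 is also standard (see Nie and Wang, 2015). The new step is to let the shape of each set of queries choose the spatial scale and the sampling rate. This is what produces the exact exponents.

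### 6.1 Comparison with DUPA

DUPA outputs a smooth function whose derivatives are also optimal estimates. Our predictors are discontinuous and lack this plug-in property. In exchange, their cost per prediction does not grow with $n$. Through Proposition 1, they can be built from the output of DUPA or of any other rate-optimal estimator.

## 7 Conclusions

For smoothness up to two, the tradeoff between stored and active parameters has a closed form, attained by a simple table method. For every smoothness, exactly optimal storage requires reading as many numbers as a Taylor expansion contains. Nearly optimal storage requires a number of reads that is independent of the dimension.

### 7.1 Future works

For $\nu>2$, we determine the number of reads only up to a factor depending on $\nu$, and the exact exponent remains open. Our multiplicative constants grow quickly with $d$, so the regime in which $d$ grows with $m$ is also unresolved. Another question is how much continuity of the features costs.

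## References

- J. Albus. A new approach to manipulator control: the cerebellar model articulation controller. *J. Dyn. Syst. Meas. Control*, 1975.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian, X. Wang. A theoretical view on sparsely activated networks. *NeurIPS*, 2022.
- V. Bhargava, S. Ghosh, M. Kumar, C. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *STOC*, 2022.
- Z. Cheng, L.-L. Wang, Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
- D. Das Sarma, D. Matula. Faithful bipartite ROM reciprocal tables. *ARITH*, 1995.
- F. de Dinechin, A. Tisserand. Multipartite table methods. *IEEE Trans. Comput.*, 2005.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
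- Z. Dvir, A. Golovnev, O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.
- K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 2011.
- A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. *FOCS*, 2012.
- B. Li, Z. Shen, H. Yang, S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
- D. Maran, M. Restelli. Finite sample bounds for non-parametric regression: optimal sample efficiency and space complexity. arXiv:2412.14744, 2024.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- J.-M. Muller. A few results on table-based methods. *Reliable Computing*, 1999.
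- Z. Nie, A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 2015.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- G. Strang, G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 1973.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Vitushkin. *Theory of the Transmission and Processing of Information*. Pergamon, 1961.
- A. Yao. Should tables be sorted? *J. ACM*, 1981.

## Appendix A. Proofs of Section 4

We build tables with $Cm$ entries. Replacing $m$ by $m/C$ changes only the constants.

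### A.1 Proof of Theorem 2

For $t>d$, piecewise affine approximation gives the first bound. Let $t\le d$. By (2),

$$\rho_1^{-d}=m,\qquad \rho_i\le H_i\le1,\qquad \rho_iH_i^\beta=h_*^\nu,\qquad \rho_t=h_*^\nu .$$

Step $i$ cancels the pivot, preserves zero coordinates, and leaves between $0$ and $a_i\rho_{i+1}/\rho_i$ in every other coordinate. By induction, $0\le v_{i+1}\le v_i$ coordinatewise, $\|v_i\|_\infty\le\rho_i$, and $v_i$ has at most $d-i+1$ nonzero coordinates.

**(Size.)** Table $0$ has $O(m)$ entries. The direction $\omega_i$ takes at most $C(\rho_i/\rho_{i+1})^{d-i}=Cr_i$ values, and $z_i$ takes at most $Cm/r_i$ values. So every table has $O(m)$ entries.

**(Error.)** The points $x-v_i$ lie in $\mathcal X$. The segment from $x-v_i$ to $x-v_{i+1}$ has increment $a_i\omega_i$, of sup-norm at most $\rho_i$, and stays within $2H_i$ of $z_i$. Hence

$$\big|f(x-v_{i+1})-f(x-v_i)-a_i\nabla f(z_i)^\top\omega_i\big|\le C\rho_iH_i^\beta=Ch_*^\nu .$$

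Also $|f(x)-f(x-v_t)|\le d\rho_t$. Since $x-v_1=x_0$, summing gives a total error $O(h_*^\nu)$.

**(Tile coding.)** Take $\mu_j=d$ in (1), for any $t$, so that $\gamma_t=(1-1/\nu)^t$. Set $a_i=1$, and let $\omega_i$ be $v_i$ rounded down to $\rho_{i+1}\mathbb Z^d$. There are at most $C(\rho_i/\rho_{i+1})^d=Cr_i$ such vectors. Both estimates above are unchanged. ∎

### A.2 Proof of Theorem 3

Let $k=\lfloor t/a_\nu\rfloor$. The case $k=0$ is trivial. For an integer $B\ge2$ and $0\le j\le k$, put

$$B_j=B^{2^{k-j}},\qquad h_j=B_j/B_0 .$$

The grids of side $h_j$ are nested. Let $T_0=0$, and for $j\ge1$ let $T_j$ be the piecewise Taylor approximation of degree $\nu_*$ on grid $j$. Then $\|f-T_j\|_\infty\le Ch_j^\nu$ for all $j\ge0$.

On a cube of grid $j\ge1$, the difference $T_j-T_{j-1}$ is a polynomial $\Delta(u)$ in the local coordinate $u\in[0,1)^d$. It is bounded by $Ch_{j-1}^\nu$. By equivalence of norms on polynomials, so is its Lipschitz constant.

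Let $q=\lceil2\nu\rceil$, and let $u_1,\dots,u_q\in\{0,\dots,B_j-1\}^d$ be the first $q$ digit vectors of $u$ in base $B_j$. Define the curve $U(z)=\sum_{l=1}^qu_lz^l$. Then

$$|\Delta(u)-\Delta(U(1/B_j))|\le Ch_{j-1}^\nu B_j^{-2\nu}=CB_0^{-\nu}\le Ch_k^\nu .$$

The polynomial $\Delta(U(z))$ has degree at most $q\nu_*$. Its value at $1/B_j$ is therefore a fixed linear combination of its $a_\nu$ values at $z=0,\dots,q\nu_*$. At these nodes, $U(z)$ is an integer vector in $[0,CB_j]^d$.

For each cube, store $\Delta$ at all such vectors. Level $j$ then uses $Ch_j^{-d}B_j^d=CB_0^d$ entries. Summing the $k$ levels takes at most $t$ reads and has error $Ch_k^\nu=CB_0^{-\nu(1-2^{-k})}$. Choose $B$ with $B_0^d\asymp m$. ∎

## Appendix B. Proofs of Section 5

### B.1 Cells and pieces

Each proof specifies the numbers $\mu_j$ in (1). Let $h$ be the largest power of two with $h^d\le c_0h_*^d$. The small constant $c_0$ is chosen last, and the intermediate constants do not depend on it. By (2),

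$$h^d\tau_i^{-d/\beta}\le c_0\,r_i/m\le c_0 . \tag{3}$$

A *cell* is a dyadic cube of side $h$ inside $[1/4,3/4)^d$. We identify each cell with $[0,1)^d$ by rescaling, and write $|A|$ for the volume of a subset in these coordinates. In the same coordinates, let

$$V(u)=(u^\alpha)_{|\alpha|\le\nu_*}\in\mathbb R^D .$$

A finite subset of a cell is *$\tau$-independent* if each of its vectors $V(u)$ is at Euclidean distance greater than $\tau$ from the span of the others.

A *piece* is a pair $(I,A)$, where $A$ is a subset of one cell, $|A|>0$, and $I\subset S(u)$ for all $u\in A$. With $u$ uniform on $A$, we call the piece:

- *$r$-spread* if $\mathbb P(J\subset S(u))\le r^{-|J|}$ for every $J\subset[m]\setminus I$;
- *$(s,\tau,\delta)$-thick* if, for all $y_1,\dots,y_s$ in the cell,
$$\mathbb P\big(\operatorname{dist}(V(u),\operatorname{span}\{V(y_1),\dots,V(y_s)\})>\tau\big)\ge\delta.$$

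Constants may also depend on $s$. Since $\|V\|_2\le\sqrt D$, only $\tau\le\sqrt D$ can occur.

A finite set $P\subset\mathcal X$ is *free* if there is a linear map $v\mapsto f_v$ such that $f_v|_P=v$ and $f_v\in\mathcal F$ whenever $\|v\|_\infty\le h^\nu$. A predictor is *accurate* if its uniform error is less than $h^\nu$ for every $f\in\mathcal F$.

**Lemma 8.** *Let $P$ be free. For an accurate feature map, the vectors $\phi(x)$, $x\in P$, are linearly independent. For an accurate feature map or nonlinear predictor, $|\bigcup_{x\in P}S(x)|\ge|P|$.*

*Proof.* Suppose $\sum_xc_x\phi(x)=0$ with $c\ne0$, and take $v=h^\nu\operatorname{sign}(c)$. For every $\theta$,

$$\sum_xc_x\big(f_v(x)-\phi(x)^\top\theta\big)=h^\nu\|c\|_1,$$

which contradicts accuracy.

Now suppose that a nonlinear predictor uses fewer than $|P|$ addresses on $P$. By the Borsuk–Ulam theorem, some $v$ with $\|v\|_\infty=h^\nu$ gives the same stored values at these addresses for $f_v$ and $f_{-v}$. The two functions receive the same predictions on $P$, although they differ by $2h^\nu$ at one of its points. ∎

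**Lemma 9.** *There is a constant $C_0$ with the following property. Let $\tau\le\sqrt D$ and $H=C_0h\tau^{-1/\beta}\le1/4$. Take cells whose lower corners are at pairwise sup-distance at least $3H$, and a $\tau$-independent set in each. The union of these sets is free.*

*Proof.* Take $C_0$ large enough that $H\ge2h$. Fix a smooth function $\chi$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$.

Consider a cell with corner $x_Q$. Its independent set has at most $D$ points, and the dual basis of their vectors $V(u)$ has norms at most $1/\tau$. So values bounded by $h^\nu$ are interpolated by a polynomial $b^\top V(u)$, where $b$ is linear in the values and $\|b\|_2\le Dh^\nu/\tau$.

In the variable $(x-x_Q)/H$, this polynomial has coefficients at most $Ch^\nu\tau^{-1}(H/h)^{\nu_*}$. Its product with $\chi((x-x_Q)/H)$ therefore has $\mathcal C^\nu$ norm at most

$$Ch^\nu\tau^{-1}(H/h)^{\nu_*}H^{-\nu}=C\tau^{-1}(h/H)^\beta=CC_0^{-\beta}.$$

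These products have disjoint supports inside $(0,1)^d$, so the norm of their sum is at most twice this bound. It is at most one for large $C_0$. ∎

### B.2 Sampling the memory

**Lemma 10.** *Let $(I,A)$ be $r$-spread and $(s,\tau,\delta)$-thick. Let $W$ contain each address independently with probability $p=\min\{1,C\delta^{-4}/r\}$, for a suitable $C$. With probability at least $1/12$, the set $A$ contains a $\tau$-independent set of $s+1$ points whose addresses all lie in $I\cup W$.*

*Proof.* **(Part 1: Random points are in general position.)** Draw $k=\lceil C'\delta^{-2}\rceil$ independent uniform points $y_1,\dots,y_k$ of $A$. Let $G$ be the event that some $s+1$ of them are $\tau$-independent.

Choose $s+1$ of the vectors $V(y_j)$ that span a parallelepiped of maximal volume. If that volume is zero, all $k$ vectors lie in the span of $s$ of them. If it is positive and $G$ fails, one chosen vector is within $\tau$ of the span of the other $s$. By maximality, all $k$ vectors are then within $\tau$ of that span. Thickness gives

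$$\mathbb P(G^c)\le\binom ks(1-\delta)^{k-s}\le\frac12$$

for large $C'$. This settles the case $p=1$.

**(Part 2: Second moment.)** Let $U=\bigcup_jS(y_j)\setminus I$, so that $|U|\le kt$. If $J\subset U$, each element of $J$ can be assigned to a point that reads it. Summing over the $k^{|J|}$ assignments gives $\mathbb P(J\subset U)\le(k/r)^{|J|}$.

Define

$$Z(W)=\mathbb E_y\big[\mathbf 1_G\,p^{-|U|}\,\mathbf 1\{U\subset W\}\big].$$

Then $\mathbb EZ\ge1/2$. With $U'$ an independent copy of $U$,

$$\mathbb EZ^2\le\mathbb E\,p^{-|U\cap U'|}\le\mathbb E\sum_{J\subset U}\Big(\frac{k}{pr}\Big)^{|J|}\le\Big(1+\frac k{pr}\Big)^{kt}\le e,$$

because $pr\ge k^2t$ for large $C$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1/(4e)>1/12$. When $Z>0$, the required points exist. ∎

Write $s(I)=|I|$ for feature maps and nonlinear predictors, and $s(I)=\min\{|I|,1\}$ for tile coding.

**Proposition 11.** *Suppose the predictor is accurate, and at least a fraction $\lambda>0$ of the cells contain an $r$-spread, $(s(I),\tau,\delta)$-thick piece $(I,A)$. If $H=C_0h\tau^{-1/\beta}\le1/4$, then*

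$$r\le C\,mH^d\,\lambda^{-1}\delta^{-4}.$$

*Proof.* There are $(2h)^{-d}$ cells, and each has at most $(7H/h)^d$ cell corners within $3H$ of its own. We can thus greedily select $M\ge c\lambda H^{-d}$ of the given cells, pairwise $3H$-separated.

Apply Lemma 10 to all of them with the same $W$. Let $\mathcal Q$ be the set of cells where it succeeds, and let $P$ be the union of the resulting independent sets. By Lemma 9, $P$ is free, and

$$|P|=\sum_{Q\in\mathcal Q}\big(s(I_Q)+1\big).$$

The points of $P$ use at most $|W|+\sum_Q|I_Q|$ addresses. For tile coding, their feature vectors lie in the span of the coordinate vectors indexed by $W$ and the indicator vectors of the sets $I_Q$. That span has dimension at most $|W|+\sum_Qs(I_Q)$.

In either case, Lemma 8 gives $|\mathcal Q|\le|W|$. Taking expectations, $M/12\le pm\le Cm\delta^{-4}/r$. ∎

### B.3 Tile coding and proof of Theorem 5

We say that condition $\mathrm V(s,\mu)$ holds if, for all $y_1,\dots,y_s\in[0,1)^d$ and $\tau>0$,

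$$\big|\{u\in[0,1)^d:\operatorname{dist}(V(u),\operatorname{span}\{V(y_1),\dots,V(y_s)\})\le\tau\}\big|\le C\tau^\mu .$$

Under this condition, we take $\mu_j=\mu$ for all $j$ in (1). Then $\gamma_t=b^{-t}$, where $b=1+d/(\beta\mu)$.

**Lemma 12.** *Assume $\mathrm V(s,\mu)$. Every subset of a cell with volume at least $1/2$ contains a piece $(I,A)$ with the following properties, where $i=|I|$. It is $r_i$-spread, it has $|A|\ge\tau_i^\mu/2$, and it is $(s',c\tau_i,1/2)$-thick for all $s'\le s$.*

*Proof.* Start with the whole subset and $I=\emptyset$. If the current piece is not $r_i$-spread, take a nonempty violating set $J$. Add it to $I$, and keep only the points that read all of $J$. By (2), the new volume is at least

$$\tfrac12\tau_i^\mu r_i^{-|J|}\ge\tfrac12\tau_{i+|J|}^\mu .$$

The process stops because $|I|\le t$. Thickness follows from the volume bound and $\mathrm V(s,\mu)$. ∎

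**Lemma 13.** *If $\mathrm V(t,\mu)$ holds, every $(m,t)$-feature map and nonlinear predictor has worst-case error at least $c\,m^{-\frac\nu d(1-b^{-t})}$. For tile coding, $\mathrm V(1,\mu)$ suffices.*

*Proof.* Suppose the predictor is accurate, and apply Lemma 12 in every cell. Some value of $i$ occurs in at least a fraction $1/(t+1)$ of the cells. By (3), the corresponding $H$ satisfies $H^d\le Cc_0r_i/m$, so $H\le1/4$ for small $c_0$. Proposition 11 gives $r_i\le Cc_0r_i$, which is false for small $c_0$. Hence the error is at least $h^\nu\asymp h_*^\nu$. ∎

Suppose $\nu\le2$, so that $V(u)=(1,u)$. If $\|V(u)-\sum_ka_kV(y_k)\|_2\le\tau$, then $u$ is within $(1+\sqrt d)\tau$ of $\sum_ka_ky_k+(1-\sum_ka_k)y_1$. Thus

$$\operatorname{dist}\big(u,\operatorname{aff}\{y_k\}\big)\le(1+\sqrt d)\operatorname{dist}\big(V(u),\operatorname{span}\{V(y_k)\}\big). \tag{4}$$

Consequently, $\mathrm V(s,d-s+1)$ holds for $1\le s\le d$. Taking $s=1$ gives $b=\nu/(\nu-1)$, and Lemma 13 proves the tile-coding lower bound of Theorem 4.

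For general $\nu$, we use the following estimate.

**Lemma 14.** *Let $1\le d'\le d$ and $D'=\binom{\nu_*+d'}{d'}>s$. Then $\mathrm V(s,\mu)$ holds with $\mu=(d-d'+1)(1-s/D')/\nu_*$.*

*Proof.* Let $\Omega$ be the set in the definition of $\mathrm V$. We may assume that $\tau$ is small. Put $q=\lfloor c\tau^{-(1-s/D')/\nu_*}\rfloor\ge1$. For $\xi\in[0,1/q)^d$, let

$$Z_\xi=\{z\in\{0,\dots,q-1\}^d:\ \xi+z/q\in\Omega\}.$$

We claim that $Z_\xi$ has at most $(2\nu_*)^dq^{d'-1}$ elements. Averaging over $\xi$ then gives $|\Omega|\le Cq^{d'-1-d}\le C\tau^\mu$.

List the monomials in graded lexicographic order. Call a monomial *standard* if, as a function on $Z_\xi$, it is not a combination of earlier ones. The standard monomials form a basis of the functions on $Z_\xi$, and all their exponents are below $q$. A divisor of a standard monomial is standard, because the order is compatible with multiplication.

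If the claim fails, counting shows that some standard monomial has $d'$ exponents that are at least $\nu_*$. All $D'$ monomials of degree at most $\nu_*$ in those variables are then standard. Their evaluation matrix at some $D'$ points of $Z_\xi$ is a nonsingular integer matrix.

Passing to the variables $\xi+z/q$ is a triangular change of basis, after which the determinant has modulus at least $q^{-\nu_*D'}$. The rows of the new matrix are coordinate projections of vectors $V(u)$ with $u\in\Omega$. They are bounded and lie within $\tau$ of a subspace of dimension at most $s$. So the determinant is at most $C\tau^{D'-s}$ in modulus, a contradiction for small $c$. ∎

*Proof of Theorem 5.* For part 1, take $s=t$ and $d'=\lceil d/2\rceil$. Then $D'\ge2^{-\nu_*}D\ge2t$, so $\mu\ge d/(4\nu_*)$ and $b\le b_\nu$. Lemma 13 gives the claim. For part 2, take $d'=d$ instead.

In part 3, piecewise Taylor polynomials give the upper bound. For the lower bound, use cells of side $h\asymp m^{-1/d}$ with a small constant. Lemma 9, with one point per selected cell and $\tau=1/2$, gives a free set of more than $m$ points. Lemma 8 concludes. ∎

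### B.4 Proof of Theorem 4

It remains to prove the first lower bound. The case $t>d$ is Theorem 5(3), and the case $t=1$ follows from Lemma 13 with $\mathrm V(1,d)$. So assume $2\le t\le d$, take $\mu_j=d-j$, and suppose that the predictor is accurate. To obtain the exact exponent, we track the shape of each piece as well as its volume.

**(Part 1: Widths and volume.)** A *$k$-flat* is an affine subspace of dimension $k$. If a bounded set $A\subset\mathbb R^d$ lies within $w_k$ of some $(k-1)$-flat for each $k=1,\dots,d$, then

$$|A|\le(2d)^d\,w_1\cdots w_d. \tag{5}$$

Indeed, we may assume $|A|>0$. The John ellipsoid of the closed convex hull of $A$ lies within the same distances of these flats, so its $k$-th largest semi-axis is at most $w_k$. Its $d$-fold dilate contains $A$, which gives (5).

We also record two consequences of (1) and (2):

$$\tau_{k+1}^{d-k}=\frac{\tau_k^{d-k+1}}{r_k\tau_k},\qquad r_k\tau_k=r_0^{\beta/d}r_k^{1-\beta/d}\ \text{ is nondecreasing in }k. \tag{6}$$

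Call a piece $(I,A)$ with $|I|=i\ge1$ *large* if there are $w_1,\dots,w_{i-1}>0$ such that $A$ lies within $w_k$ of a $(k-1)$-flat for each $k<i$, and

$$|A|\ge c_i\,w_1\cdots w_{i-1}\,\tau_i^{d-i+1}. \tag{7}$$

The positive constants $c_1,\dots,c_t$ are fixed in this order by the steps below.

**(Part 2: A large piece contains a thick piece.)** Let $\delta_l=c\,2^{-l/5}$ for $l\ge0$, normalized so that $\sum_l\delta_l=1/2$. Put $\pi_l=1/4+\sum_{l'<l}\delta_{l'}$, which is less than $3/4$.

Let $(I,A)$ be large. By (5) and (7), there is a constant $c_i'$ such that at most a quarter of $A$ lies within $c_i'\tau_i$ of any $(i-1)$-flat. Let $g(l)$ be the supremum, over such flats, of the fraction of $A$ within distance $2^lc_i'\tau_i$. Then $g(0)\le\pi_0$, and $g(l)=1$ for large $l$. So there is an $l\ge0$ with

$$g(l)\le\pi_l,\qquad g(l+1)>\pi_{l+1}.$$

Choose a flat witnessing the second inequality, and let $A'$ be the part of $A$ within $w:=2^{l+1}c_i'\tau_i$ of it. Then $|A'|\ge|A|/4$. Moreover, at least a fraction $\delta_l$ of $A'$ is farther than $w/2$ from any given $(i-1)$-flat. By (4), the piece $(I,A')$ is $(i,c2^l\tau_i,\delta_l)$-thick.

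**(Part 3: Either it is spread, or we continue.)** If $(I,A')$ is $2^{-l}r_i$-spread, stop and give the cell the *type* $(i,l)$.

Otherwise, take a violating set $J$ of size $j\ge1$, and let $A''$ consist of the points of $A'$ that read all of $J$. Necessarily $i+j\le t$. Put $w_i=\dots=w_{i+j-1}=w$. The powers of $2^l$ cancel, and (6) gives

$$\frac{|A''|}{w_1\cdots w_{i+j-1}}\ge\frac{c_i\,\tau_i^{d-i+1}}{4\,(2c_i'r_i\tau_i)^j}\ge c\,\frac{\tau_i^{d-i+1}}{\prod_{k=i}^{i+j-1}r_k\tau_k}=c\,\tau_{i+j}^{d-i-j+1}.$$

Thus $(I\cup J,A'')$ is large, and we return to Part 2.

To start the process, take $I=\emptyset$ and the whole cell. This piece is $(0,1/2,\delta_0)$-thick, since $\|V\|_2\ge1$. If it is $r_0$-spread, give the cell the type $(0,0)$. Otherwise, a violating set of size $j$ gives a piece of volume at least $r_0^{-j}\ge\tau_j^{d-j+1}$. That piece is large, with all $w_k=\sqrt d$.

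The size of $I$ increases at each round, and a piece with $|I|=t$ is spread for every $r$. So every cell receives a type.

**(Part 4: Conclusion.)** The numbers $2\delta_l/(t+1)$ sum to one over all types. Hence some type $(i,l)$ occurs in a fraction $\lambda\ge2\delta_l/(t+1)$ of the cells. For $\tau=c2^l\tau_i$, inequality (3) gives

$$H^d\le Cc_0\,2^{-ld/\beta}\,r_i/m,$$

so $H\le1/4$ for small $c_0$. Proposition 11 yields

$$2^{-l}r_i\le Cc_0\,r_i\,2^{-ld/\beta}\,\delta_l^{-5}\le Cc_0\,r_i\,2^{-l(d/\beta-1)}.$$

Since $d/\beta\ge2$, this implies $1\le Cc_0$, which is false for small $c_0$. The error is therefore at least $h^\nu\asymp m^{-\frac\nu d(1-\gamma_t)}$. ∎

### B.5 Proof of Theorem 7

For the upper bound, round the entries of the tile-coding tables to multiples of $\varepsilon/(2t)$. Each entry then needs $\log_2(1/\varepsilon)+C$ bits.

For the lower bound, assume $\mathrm V(s,\mu)$ and use the scales of Section B.3. We show that any cell-probe predictor with $\ell$-bit words and error $\varepsilon$ satisfies

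$$\varepsilon\ge c\,2^{-48(t+1)^2\ell/(s+1)}\;m^{-\frac\nu d(1-b^{-t})}. \tag{8}$$

To deduce the theorem, take $s=\lceil\sqrt d\rceil$ and $\mu=d-s+1$. Then $b=\nu/(\nu-1)+O(d^{-1/2})$, and the power of two in (8) is $\varepsilon^{O(d^{-1/2})}$.

**(Part 1: A random function.)** Choose a small power of two $\zeta<1/2$ with $(1-2\zeta)^d\ge1-\frac1{4(t+1)}$. Fix a smooth $\chi$, supported in $(0,1)^d$ and equal to one on $[\zeta,1-\zeta]^d$.

For $0\le i\le t$, let $L_i$ be the least power of two that is at least $h\tau_i^{-1/\beta}/\zeta$. By (3),

$$L_i^d\le Cc_0r_i/m,$$

so $L_i\le1/4$ for small $c_0$. Divide $[1/4,3/4)^d$ into *blocks* of side $L_i$. In a block $K$ with corner $x_K$, write $z=(x-x_K)/L_i$. The region $z\in[\zeta,1-\zeta)^d$ is a union of cells, which we call *inner*.

Let $f$ be the sum, over all levels $i$ and their blocks $K$, of

$$c\,L_i^\nu\,\chi(z)\,\xi_K^\top V(z),$$

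where the vectors $\xi_K$ are independent and uniform on $[0,1]^D$. For small $c$, we have $f\in\mathcal F$. We may assume that the encoder selects the first valid memory content for $f$, which makes it measurable.

**(Part 2: Choosing a level.)** Each memory content determines an address map $S_f$. By repeated use of Lemma 12, cover at least half of every cell with disjoint pieces of the kind described there.

There is then a fixed $i$ such that a uniform point of $[1/4,3/4)^d$ lies in a piece with $|I|=i$ with probability at least $\frac1{2(t+1)}$, over the point and $f$. With probability at least $\frac1{4(t+1)}$, it also lies in an inner cell of level $i$. Fix this level, and let $M=(2L_i)^{-d}$ be its number of blocks.

**(Part 3: A short message.)** Draw an independent uniform query $X_K$ in each block. Independently, draw $W$ as in Lemma 10, with $r=r_i$ and $\delta=1/2$. For small $c_0$,

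$$\mathbb E|W|\le Cm/r_i\le M.$$

Let $R$ consist of these queries, the set $W$, and the coefficients at all other levels. It is independent of the level-$i$ coefficients. Let $Y$ consist of the words stored in $W$ and the $t$ words read by each $X_K$. The conditional entropy of $Y$ given $R$ is at most $(t+1)M\ell$ bits.

From $(R,Y)$, one recovers the addresses and contents of $W\cup S_f(X_K)$. One can therefore identify and answer every query that reads only those words. Call $K$ *good* if the cell of $X_K$ is inner and contains $s+1$ such queries that are $c\tau_i$-independent. This event is determined by $(R,Y)$.

If $X_K$ lies in a piece $(I,A)$, then $I\subset S_f(X_K)$. Lemma 10 and Part 2 now show that the expected number of good blocks is at least $M/(48(t+1))$.

**(Part 4: The message carries much information.)** Consider a good block. The linear map that sends $V(z)$ to the monomial vector in cell coordinates has norm at most $C(L_i/h)^{\nu_*}$. So each of the $s+1$ vectors $V(z)$ is at distance at least $c\tau_i(h/L_i)^{\nu_*}$ from the span of the others.

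After subtracting the known levels, each answer determines $\xi_K^\top V(z)$ to within $C\varepsilon L_i^{-\nu}$. This confines $\xi_K$ to a set of volume at most

$$C\left(\frac{\varepsilon L_i^{-\nu}}{\tau_i(h/L_i)^{\nu_*}}\right)^{s+1}\le C\left(\frac{\varepsilon}{h^\nu}\right)^{s+1},$$

where we used $(h/L_i)^\beta\le\tau_i$. If this bound exceeds one, (8) already holds, so assume that it does not.

The level-$i$ coefficients have joint differential entropy zero. Given $(R,Y)$, each has differential entropy at most zero, and in a good block at most the logarithm of the volume above. By subadditivity of entropy, their mutual information with $Y$ given $R$ is at least

$$\frac{M}{48(t+1)}\Big((s+1)\log_2\frac{h^\nu}{\varepsilon}-C\Big).$$

By Part 3, it is at most $(t+1)M\ell$. Since $h^\nu\asymp m^{-\frac\nu d(1-b^{-t})}$, rearranging gives (8). ∎
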